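# Exponentially Many Local Minima of Bilinear VB on Nearly Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) sparse regression can be built on a Gaussian scale mixture prior (VB-GSM) or on a bilinear Gaussian prior (VB-BG). Wipf (2016) showed that, with non-informative priors, the two objectives coincide for orthonormal designs and separate under strong correlation. We show that the agreement does not extend to nearly orthogonal designs, even at the level of counting local minima. Take noise-free measurements of any fixed $k$-sparse signal through an $n\times m$ Gaussian design, with $2\le k\le n/2$, $m\ge 2n$ and $\log m=o(n)$. With probability tending to one, VB-BG has exponentially many spurious local minima, each behind a barrier of height proportional to $n$. This holds in the noiseless limit and for all sufficiently small noise parameters. It survives every preconditioner of condition number at most $m$ that keeps the coherence below an absolute constant. When the signal magnitudes decay quickly enough, noiseless VB-GSM is known to have no spurious minimum on the same data. The condition $k\ge2$ is sharp for the noiseless objective. The proofs rest on an exact expression for the VB-BG penalty as an operator capacity.

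## 1. INTRODUCTION

A VB algorithm is a descent method for a non-convex cost, so the choice between two factorizations is largely a choice between two sets of local minima. We study this choice for the model
$$y=\Phi x^0,\qquad \Phi=[\phi_1,\dots,\phi_m]\in\mathbb R^{n\times m},\qquad 2\le n<m,\tag{1}$$
where $x^0$ has $k<n$ nonzeros. We label coordinates so that $|x^0_1|\ge\dots\ge|x^0_k|>0$. Throughout, $\Phi$ has *full spark*, meaning that any $n$ columns are independent, and $G=\Phi^\top\Phi$. The *coherence* of a design is the largest absolute cosine between two distinct columns.

Both methods of interest use a Gaussian likelihood of variance $\lambda$. VB-GSM gives each coefficient a Gaussian prior with unknown variance $\theta_i$ (Bishop & Tipping, 2000). With a non-informative hyperprior it minimizes
$$y^\top\Sigma_y^{-1}y+\log|\Sigma_y|,\qquad \Sigma_y=\lambda I+\Phi\,\mathrm{diag}[\theta]\,\Phi^\top .\tag{2}$$

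VB-BG writes the coefficient vector as a Hadamard product of two vectors with independent $\mathcal N(0,\alpha^{-1}I)$ priors. It fits posteriors $\mathcal N(a,\Sigma_a)$ and $\mathcal N(b,\Sigma_b)$ and reports $x=a\odot b$. Up to an additive constant, its cost (Wipf, 2016, Eq. 15) is
$$\mathcal L=\tfrac1\lambda\|y-\Phi x\|^2+\mathcal P_\lambda+\alpha\left(\|a\|^2+\|b\|^2+\mathrm{tr}[\Sigma_a+\Sigma_b]\right),\tag{3}$$
where
$$\mathcal P_\lambda=\tfrac1\lambda\mathrm{tr}\left[(\Sigma_a\odot bb^\top+\Sigma_b\odot aa^\top+\Sigma_a\odot\Sigma_b)G\right]-\log|\Sigma_a\Sigma_b|-(m+n)(1-\log\lambda).$$
The flat prior corresponds to $\alpha=0$.

For fully observed matrix models, bilinear VB has been solved globally (Nakajima et al., 2013). For underdetermined regression, the closest work is Wipf (2016). Its Proposition 2.3 shows that flat-prior VB-BG is equivalent to (2) when $G=I$. Its Proposition 2.4 shows that the preference for sparsity is lost as the design approaches rank one. In its experiments, the two methods perform almost identically when correlations are weak.

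Since $G=I$ is impossible for $m>n$, the natural improvement would transfer the guarantees of VB-GSM to VB-BG for *nearly* orthogonal columns, perhaps after whitening. We prove a lower bound that rules this out for the guarantee on local minima. Exponential counts of spurious minima are known for constructed instances of non-Bayesian factorized matrix completion (Yalcin et al., 2021). We know of no earlier bound of this kind for (3).

The paper makes three contributions.

- In Section 2 we compute the noiseless VB-BG penalty for every full-spark design. We identify where it equals $-\infty$ on the feasible set, and show that it has no spurious minimum when $k=1$.
- In Section 3 we prove the lower bound for large Gaussian designs and $k\ge2$. For fixed $k$, the number of spurious minima is at least $\binom mn/\mathrm{poly}(m)$, including on instances where noiseless VB-GSM has none.
- In Section 4 we exhibit the mechanism in closed form, with an exact threshold, in an example as small as $3\times4$.

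Proofs for Sections 2 and 3 are in the appendices.

## 2. CASE I: ARBITRARY FULL-SPARK DESIGNS

We first describe both objectives as $\lambda\to0$. A local minimum is called *spurious* if its estimate differs from $x^0$.

### 2.1. Gaussian Scale Mixture Factorization

Local minima of (2) are achieved at estimates with at most $n$ nonzeros (Wipf & Rao, 2004). In the noiseless case this leaves at most $\binom mn$ candidates. All the spurious ones disappear when the signal is highly scaled.

**Known result** (Wipf & Rao, 2005; Wipf et al., 2011). *For every full-spark $\Phi$ there is $\omega(\Phi)\in(0,1]$ with the following property. If $k<n$ and $|x^0_{i+1}|\le\omega(\Phi)|x^0_i|$ for all $i<k$, then noiseless VB-GSM has no spurious local minimum.*

This is the guarantee that one would like VB-BG to inherit.

### 2.2. Bilinear Gaussian Factorization

Define the penalty and the noiseless flat-prior problem by
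$$g(x)\triangleq\lim_{\lambda\to0}\ \inf\{\mathcal P_\lambda: a\odot b=x,\ \Sigma_a,\Sigma_b\succ0\},\qquad \min_x\ g(x)\ \text{ s.t. }\ \Phi x=y.\tag{4}$$

Let $M$ be a $d\times d$ array with entries in $\mathbb R^n$, and let $M^{(1)},\dots,M^{(n)}$ be its coordinate slices. Set
$$K(M)\triangleq\inf_{P,Q\succ0}\ \sum_j\mathrm{tr}\left[M^{(j)\top}PM^{(j)}Q\right]-\log|PQ|-d.\tag{5}$$
Eliminating $Q$ gives $e^{K(M)}=\inf_P|\sum_jM^{(j)\top}PM^{(j)}|/|P|$. This is the *capacity* of operator scaling (Gurvits, 2004; Garg et al., 2020).

For a set $S$ of $n$ indices, write $T$ for its complement, $d=m-n$, $G_S=\Phi_S^\top\Phi_S$ and $V=\Phi_S^{-1}\Phi_T$.

**Proposition 2.1.** *If $\|x\|_0<n$, then $g(x)=-\infty$. Otherwise, for any set $S$ of $n$ indices in the support of $x$,*
$$g(x)=2\log|G_S|+\sum_{i\in S}\log x_i^2+K(M),\tag{6}$$
*where, for $l,l'\in T$ and any factorization $x=a\odot b$,*
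$$M_{ll'}=1_{l=l'}\,\phi_l+b_l\,a_{l'}B_{ll'},\qquad B_{ll'}=\sum_{i\in S}\frac{V_{il}V_{il'}}{x_i}\,\phi_i .\tag{7}$$
*Moreover, $\mathcal P_\lambda\ge g(a\odot b)$ for every $\lambda>0$.*

The last inequality lets us carry barriers of $g$ over to positive $\lambda$. The formula also has two favorable consequences.

**Proposition 2.2.** *Let $y\ne0$.*

*(i) A feasible $x$ has $g(x)=-\infty$ if and only if $\|x\|_0<n$.*

*(ii) If $k=1$, then $x^0$ is the only local minimum of (4).*

Part (i) makes precise a remark on global solutions that Wipf (2016) states without proof. Part (ii) says that VB-BG inherits the known result for $k=1$, regardless of correlations. We show next that the inheritance ends there.

## 3. CASE II: GAUSSIAN DESIGNS

Replacing $(y,\Phi)$ by $(\Psi y,\Psi\Phi)$ leaves noiseless VB-GSM unchanged but alters VB-BG, so a lower bound should allow a favorable choice of $\Psi$. Call $\Psi$ *admissible* if its condition number is at most $m$ and $\Psi\Phi$ has coherence at most $1/200$. It may depend on $\Phi$ and even on $x^0$. In the regime below, standard concentration bounds show that both $I$ and the whitening matrix $(\Phi\Phi^\top)^{-1/2}$ are admissible with probability tending to one.

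We also want to exclude minima that are easy to escape. Say that a set $S$ of $n$ indices *leads* $x$ if $\min_{i\in S}|x_i|>\max_{l\notin S}|x_l|$. No set leads $x^0$. A local minimum is *$D$-trapped at $S$* if $S$ leads its estimate, and every continuous path from it to an estimate not led by $S$ raises the cost by at least $D$ at some point. For (4), paths are required to be feasible.

**Proposition 3.1 (main result).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $n\to\infty$ with*
$$m\ge2n,\qquad\log m=o(n),\qquad2\le k\le n/2,\qquad3\le D\le c_0n .$$
*Let $x^0$ be any deterministic unit vector with $k$ nonzeros, and let $\Phi$ have iid $\mathcal N(0,1)$ entries. With probability tending to one, there are at least*
$$(me^D)^{-C_0}\binom{m-k-1}{n-1}\tag{8}$$
*sets $S$ such that, for every admissible $\Psi$, the data $(\Psi y,\Psi\Phi)$ satisfy both statements below.*

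*(i) Problem (4) has a local minimum that is $D$-trapped at $S$.*

*(ii) So does the cost (3), for every $\alpha\in[0,e^D]$ and every $\lambda>0$ below an instance-dependent threshold.*

*The estimates $\hat x$ at these minima obey $|\hat x_j|\le|x_2^0|/m$ for $2\le j\le k$.*

The binomial coefficient in (8) is at least $(3/2)^{n-1}$. Taking $D$ to be a small multiple of $n$ therefore gives $e^{\Omega(n)}$ spurious minima with barriers of height $\Omega(n)$.

These barriers confine the VB iteration itself. The cost (3) is convex in $(a,\Sigma_a)$ and in $(b,\Sigma_b)$ separately, so it never increases along the segment joining consecutive block updates. A run started close enough to a trapped minimum thus remains led by $S$ forever.

Proposition 3.1 places no condition on the nonzero magnitudes. Choosing $\omega_n>0$ with $\Pr[\omega(\Phi)\ge\omega_n]\to1$, we can therefore combine it with Section 2.1.

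**Corollary 3.2.** *In the setting of Proposition 3.1 there are numbers $\omega_n>0$ with the following property. If $|x^0_{i+1}|\le\omega_n|x^0_i|$ for all $i<k$, then with probability tending to one noiseless VB-GSM has no spurious local minimum, while noiseless VB-BG has at least the number in (8). For fixed $k$ and $D=3$, that number is at least $m^{-O(1)}\binom mn$.*

In its best case, then, VB-GSM has no spurious minimum. On the same data, and up to a polynomial factor, VB-BG has at least as many as VB-GSM could have in its worst case. The spurious minima of VB-BG are also less sparse.

**Proposition 3.3.** *Let $\Phi$ be iid Gaussian, let $x^0$ be deterministic with $1\le k<n$, and let $m>n+k$. Almost surely, $x^0$ is the unique global minimum of (4), and every other local minimum has at least $n+1$ nonzeros.*

## 4. AN EXPLICIT EXAMPLE

Let $n\ge3$, $m=n+1$ and $0<\delta\le1$, and take
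$$\Phi=[\,I,\ \phi_m\,],\qquad\phi_m=-(1,-\delta,1,\dots,1)^\top,\qquad x^0=(1,\delta,0,\dots,0)^\top .$$
The coherence is at most $(n-1)^{-1/2}$, and the two active columns are orthogonal. The feasible points are $x(t)=(1+t,\ \delta(1-t),\ t,\dots,t)^\top$.

**VB-GSM:** There is no spurious minimum for any $\delta$. If all $n+1$ variances are positive, we may move $\theta$ along a line that keeps $\Sigma_y^{-1}y$ fixed, as in Wipf & Rao (2004). Along this line the first term of (2) is constant and the second is strictly concave.

The only remaining spurious candidates are $t=\pm1$, with $\theta_i=x_i^2$. There the derivative of (2) in the absent variance is $\sum_ir_i^2-(\sum_ir_i)^2$, where $r_i=V_i/x_i$. The vector $r$ is proportional to $(1/2,1,\dots,1)$ in both cases, so the derivative is negative.

**VB-BG:** Here $d=1$, so $K(M)=\log\|M\|^2$, and (6) gives
$$e^{g(x(t))}=\delta^2\,t^{2(n-2)}\left[(1-t)^2+\delta^2(1+t)^2\right].$$
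The nonzero critical points solve
$$(n-1)(1+\delta^2)t^2-(2n-3)(1-\delta^2)t+(n-2)(1+\delta^2)=0 .$$
Computing the discriminant, a spurious minimum exists if and only if
$$\frac{2\delta}{1+\delta^2}<\frac1{2n-3}.$$
For instance, $n=3$ and $\delta=1/6$ suffice. The minimum lies at the larger root, which exceeds $\sqrt{(n-2)/(n-1)}$, so its error is $\|\hat x-x^0\|\ge\sqrt{n/2}$.

The cause is that the $n$ columns other than $\phi_2$ are nearly dependent. Low coherence does not prevent this. In a Gaussian design, an inverse-polynomial fraction of all bases are nearly dependent in the same way.

## 5. DISCUSSION

Weak correlation, whitening and a moderately informative prior all fail to give VB-BG the landscape of VB-GSM. Restricting $\Sigma_b$ to be diagonal does succeed, because the flat-prior cost then reduces to (2) (Wipf, 2016, Proposition 2.3). Extra factorizations are usually suspected of creating local minima. On the instances of Corollary 3.2, an extra factorization removes exponentially many.

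The lower bound has several limits. It is asymptotic, and our unoptimized constants are $c_0=10^{-5}$ and $C_0=4210$. It concerns noise-free data, small $\lambda$ and fixed prior precisions. For highly scaled signals the trapped estimates have the wrong support but may have small absolute error. Finally, it does not say how often a standard initialization reaches a trap, so it is consistent with the good average performance reported for weak correlations.

## A. PROOFS OF PROPOSITIONS 2.1, 2.2 AND 3.3

We use three standard properties of capacity.

- **(K1)** $K(UMU')=K(M)+\log\det(UU')^2$ for invertible $U,U'$.
- **(K2)** If $M$ is block triangular, then $K(M)$ is the sum of $K$ over its diagonal blocks.
- **(K3)** $K(M)\ge\log\det(\sum_ju_jM^{(j)})^2$ for every unit vector $u$.

To verify them, write $P=U^\top U$ and $Q=U'U'^\top$. The objective in (5) becomes $\sum_j\|UM^{(j)}U'\|_F^2-\log\det(UU')^2-d$, which gives (K1). Property (K3) follows from Cauchy–Schwarz and $\|A\|_F^2\ge d+\log\det(A)^2$.

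For (K2), take $U,U'$ triangular of the same type as $M$. Discarding the off-diagonal blocks of $UM^{(j)}U'$ gives "$\ge$". For "$\le$", use block-diagonal $P,Q$ and shrink the off-diagonal block of $M$ by a diagonal conjugation, which preserves $K$.

### A.1. Proof of Proposition 2.1

First, $K(M)$ does not depend on the factorization. If $x_l=0$, then row $l$ or column $l$ of $M$ contains only its diagonal entry $\phi_l$. By (K2), index $l$ splits off and contributes $\log\|\phi_l\|^2$. On the remaining indices, two factorizations differ by a diagonal conjugation.

Define $J_a\xi=(\Phi(b\odot\xi),\xi_T)$, so that $\det(J_a)^2=|G_S|\prod_{i\in S}b_i^2$. Let $Z_a$ be the leading $n\times n$ block of $J_a\Sigma_aJ_a^\top$, and write its Schur complement as $\sqrt\lambda P$. Then
$$|\Sigma_a|\det(J_a)^2=|Z_a|\,|\sqrt\lambda P|,\qquad\Sigma_a\succeq\sqrt\lambda\,N_aPN_a^\top,$$
where
$$N_a=J_a^{-1}\begin{bmatrix}0\\I\end{bmatrix}=\begin{bmatrix}-\mathrm{diag}[b_S]^{-1}V\,\mathrm{diag}[b_T]\\ I\end{bmatrix}.$$
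Define $J_b,Z_b,Q,N_b$ by exchanging $a$ and $b$.

Let $\Lambda_j$ be the diagonal matrix holding row $j$ of $\Phi$. Then $N_a^\top\Lambda_jN_b=M^{(j)}$. The first two trace terms of $\mathcal P_\lambda$ equal $\mathrm{tr}[Z_a+Z_b]/\lambda$. The third is
$$\tfrac1\lambda\sum_j\mathrm{tr}[\Lambda_j\Sigma_a\Lambda_j\Sigma_b]\ \ge\ \sum_j\mathrm{tr}[M^{(j)\top}PM^{(j)}Q].$$
Since $\mathrm{tr}[Z]/\lambda-\log|Z|\ge n(1-\log\lambda)$ and $2n+d=m+n$, it follows that $\mathcal P_\lambda$ is at least the right side of (6).

Conversely, fix $P,Q$ and take $J_a\Sigma_aJ_a^\top=\lambda I\oplus\sqrt\lambda P$ and $J_b\Sigma_bJ_b^\top=\lambda I\oplus\sqrt\lambda Q$. Both trace inequalities above are then tight up to $O(\sqrt\lambda)$. Taking $\lambda\to0$ and then the infimum over $P,Q$ proves (6).

Finally, suppose that the support $S$ of $x$ has size $s\le n$. Take $|a_i|=|b_i|=|x_i|^{1/2}$ and
$$\Sigma_a=\lambda\left(\mathrm{diag}[b_S]\,G_S\,\mathrm{diag}[b_S]\right)^{-1}\oplus\sqrt\lambda\,\mathrm{diag}\left[\|\phi_l\|^{-1}\right]_{l\notin S},\tag{9}$$
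with $\Sigma_b$ defined symmetrically. Substitution gives
$$\mathcal P_\lambda=(s-n)(1-\log\lambda)+2\log|G_S|+\sum_{i\in S}\log x_i^2+\sum_{l\notin S}\log\|\phi_l\|^2+O(\lambda).$$
This tends to $-\infty$ if $s<n$ and to $g(x)$ if $s=n$. For later use, the prior term of (3) at this point tends to $2\alpha\|x\|_1$. ∎

### A.2. Proof of Proposition 2.2

Use the factorization $a=x$, $b=\mathbf 1$.

(i) Let $S$ consist of $n$ indices in the support of $x$. Choose $p\in S$ with $(\Phi_S^{-1}y)_p\neq0$, and let $u^\top$ be row $p$ of $\Phi_S^{-1}$. By full spark, $v_l=u^\top\phi_l\ne0$ for $l\in T$. We have $u^\top M_{ll'}=1_{l=l'}v_l+v_lv_{l'}x_{l'}/x_p$. This matrix has determinant
$$\Big(1+\sum_lv_lx_l/x_p\Big)\prod_lv_l=\frac{u^\top y}{x_p}\prod_lv_l\ne0 .$$
Hence $g(x)$ is finite by (K3). The converse is part of Proposition 2.1.

(ii) Let $\nu\ne0$ lie in $\ker\Phi$, and put $x=x^0+t\nu$ with $t>0$. Since $\|\nu\|_0\ge n+1$, we can choose $S$ in the support of $\nu$ with $1\notin S$. Every column $l'\neq1$ of $M$ is independent of $t$. Using $(Vx_T)_i=x_1^0V_{i1}-x_i$ and $\sum_iV_{il}\phi_i=\phi_l$, the sum of all columns has entries
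$$\sum_{l'}M_{ll'}=\frac{x^0_1}{t}\sum_{i\in S}\frac{V_{il}V_{i1}}{\nu_i}\phi_i .$$
Replacing column 1 by this sum does not change $K$. By (K1) and (6),
$$g(x^0+t\nu)=g(x^0+\nu)+2(n-1)\log t .$$
These values are finite by (i), so $x^0+\nu$ is not a local minimum. ∎

### A.3. Proof of Proposition 3.3

Almost surely, $y$ lies in the span of $n-1$ columns only if they include the whole support of $x^0$. So $x^0$ is the only feasible point with fewer than $n$ nonzeros, and Proposition 2.2 makes it the unique global minimum.

Fix $S$ of size $n$, and suppose that $x^*_S=\Phi_S^{-1}y$ has no zero entry. Pick $l\notin S\cup\{1,\dots,k\}$ and put $v=\Phi_S^{-1}\phi_l$. Along the feasible line $x_l=t$, $x_S=x_S^*-tv$, formula (6) and (K2) give
$$g=\text{const}+\sum_{i\in S}\log x_i^2+\log\Big\|\phi_l+t\sum_{i\in S}\phi_iv_i^2/x_i\Big\|^2 .$$
This is differentiable at $t=0$, and its derivative vanishes only if
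$$(v^\top G_Sv)\sum_iv_i/x^*_i-\sum_i(G_Sv)_iv_i^2/x_i^*=0 .$$

For $i\ne j$, the coefficient of $v_i^2v_j$ in this cubic is $(G_{ii}x_i^*+G_{ij}x_j^*)/(x_i^*x_j^*)$. It cannot vanish together with the coefficient of $v_j^2v_i$, because $\phi_i$ and $\phi_j$ are linearly independent. Given $(\Phi_S,y)$, the vector $v$ has a density, so the cubic is almost surely nonzero at $v$. A finite union over $S$ completes the proof. ∎

## B. PROOF OF PROPOSITION 3.1

We bound the capacity of a diagonal array with a rank-one spike, turn that bound into a barrier around a nearly singular basis, and then count such bases.

### B.1. Capacity of a Spiked Array

The localization step below uses geodesic convexity, a standard tool in operator scaling (Allen-Zhu et al., 2018).

**Lemma B.1.** *Let $f_0,f_1,\dots,f_d$ be unit vectors of coherence at most $1/200$, and let $z\in\mathbb R^d$. Let $E$ be a symmetric array with $\|E\|_F\le10^{-4}/\sqrt d$. Then $M_{ll'}=1_{l=l'}f_l+z_lz_{l'}f_0+E_{ll'}$ satisfies*
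$$K(M)\ge2\log(1+\|z\|^2)-3/2,$$
*and $K(M)$ is continuous in $(z,E)$ on this domain.*

*Proof.* Since the slices are symmetric, we may take $P=Q$ in (5). To see this, write $P=UU^\top$ and $Q=U\mathrm{diag}[q]U^\top$, and replace both by $U\mathrm{diag}[\sqrt q]U^\top$. The determinant term is unchanged. The trace term does not increase, because $\sqrt{q_rq_s}\le(q_r+q_s)/2$. Thus $K(M)+d=\inf_{C\succ0}\psi(C)$, where
$$\psi(C)=\sum_j\|C^{1/2}M^{(j)}C^{1/2}\|_F^2-2\log|C| .$$

Put $\Omega=I+zz^\top$ and $\kappa=d+2\log(1+\|z\|^2)$. Parameterize $C=\Omega^{-1/2}e^X\Omega^{-1/2}$ with $X$ symmetric. Along each line through $X=0$, the function $\psi$ is a nonnegative combination of exponentials plus an affine function, and hence is convex.

We compare $\psi$ with
$$\psi_*(C)=\sum_lC_{ll}^2+(z^\top Cz)^2-2\log|C| .$$
Let $\xi_r$ be the eigenvalues of $X$. From $t^2\ge2t-1$ we get
$$\psi_*\ge\kappa-1+2\sum_r(e^{\xi_r}-1-\xi_r)\ge\kappa-1 .$$
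The ratio $(e^t-1-t)/t^2$ is increasing. On the sphere $\|X\|_F=3/2$ we therefore have
$$\psi_*\ge\kappa-1+2(e^{-3/2}+1/2)\ge\kappa+0.44 .$$
At $X=0$, each $C_{ll}$ and $z^\top Cz$ lies in $[0,1]$ and $\mathrm{tr}[C\Omega]=d$, so $\psi_*\le\kappa$.

Now let $\|X\|_F\le\varrho$. Each of $\|C\|_{\rm op}$, $\|Cz\|$, $z^\top Cz$ and $\|C-I\|_F$ is at most $e^\varrho$. For the last of these, use $\|C-I\|_F\le\|e^X-I\|_F+\|\Omega^{-1}-I\|_F$. When $E=0$,
$$|\psi-\psi_*|=\Big|\sum_{l\ne l'}\langle f_l,f_{l'}\rangle C_{ll'}^2+2\sum_l\langle f_l,f_0\rangle(Cz)_l^2\Big|\le\frac{3e^{2\varrho}}{200}.$$
Also when $E=0$, the square root of the first term of $\psi$ is at most $e^\varrho(\sqrt d+1)$. Adding $E$ changes that square root by at most $e^\varrho\|E\|_F$. Altogether, $|\psi-\psi_*|\le0.0155\,e^{2\varrho}$, which is below $0.32$ for $\varrho=3/2$.

It follows that $\psi\le\kappa+0.02$ at $X=0$, while $\psi\ge\kappa+0.12$ on the sphere of radius $3/2$. By convexity along lines, the infimum is attained in the ball of that radius, where $\psi\ge\kappa-1.32$. Continuity holds because we are minimizing a jointly continuous function over a fixed compact ball. ∎

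### B.2. Attainment of Minima

**Lemma B.2.** *For $\lambda>0$ and $\alpha\ge0$, the cost $\mathcal L$ attains its infimum over $\{a\odot b\in\mathcal T\}$ for every nonempty closed set $\mathcal T$.*

*Proof.* For $\alpha>0$ the sublevel sets are compact. For $\alpha=0$, opposite diagonal rescalings of the two factors preserve $\mathcal L$ and $x$, so we may assume that $\Sigma_a$ has unit diagonal. Minimizing over $\Sigma_b$ shows that
$$\mathcal L\ge\log\big(|G\odot\Sigma_a|/|\Sigma_a|\big)+\text{const}.$$

Let $\Sigma_a$ be the Gram matrix of vectors $r_i$, so that $G\odot\Sigma_a$ is the Gram matrix of the $\phi_i\otimes r_i$. The distance from $\phi_i\otimes r_i$ to the span of its predecessors is at least $\|\phi_i\|$ times the corresponding distance for $r_i$. Listing any index set $J$ first gives a form of Oppenheim's inequality:
$$\frac{|G\odot\Sigma_a|}{|\Sigma_a|}\ge\frac{|(G\odot\Sigma_a)_J|}{|(\Sigma_a)_J|}\prod_{i\notin J}\|\phi_i\|^2 .$$

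Suppose that $\Sigma_a$ tends to a singular limit, and let $J$ be a minimal dependent set of the limiting $r_i$. Then $|J|\ge2$, and the dependence is unique up to scale and has full support. A dependence among the $\phi_i\otimes r_i$, $i\in J$, would force these $\phi_i$ to be parallel, contradicting full spark. So the right side tends to infinity.

On a sublevel set, therefore, $\Sigma_a$ and $G\odot\Sigma_a$ are uniformly positive definite. The terms $\mathrm{tr}[(G\odot\Sigma_a)(bb^\top+\Sigma_b)]/\lambda-\log|\Sigma_b|$ then bound $b$, $\Sigma_b$ and $\Sigma_b^{-1}$. The term $a^\top(G\odot\Sigma_b)a/\lambda$ bounds $a$. The normalized sublevel sets are thus compact. ∎

### B.3. A Deterministic Barrier

**Lemma B.3.** *Let $D\ge3$ and $L\ge(me^D)^3$, and suppose that $1\le\|\phi_i\|\le m$ for all $i$. Let $x^*$ be feasible with support $S$ of size $n$. Suppose there are $p\in S$, $\nu\in\mathbb R^S$, $\rho\in\mathbb R^T$ and $\beta\ne0$ such that*
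$$|\nu_i|\ge L^{-1},\qquad|\rho_l|\ge L^{18},\qquad|V_{il}-\nu_i\rho_l|\le L\qquad(i\in S,\ l\in T),\tag{10}$$
$$\sum_{i\in S}\frac{\nu_i^2}{|x_i^*|}\le L^2|\beta|,\qquad\Big\|\sum_{i\in S}\frac{\nu_i^2}{x_i^*}\phi_i-\beta\phi_p\Big\|\le L^{-4}|\beta|,\qquad\|x^*\|_1\le L^2.\tag{11}$$
*Then statements (i) and (ii) of Proposition 3.1 hold for $S$ and every admissible $\Psi$, with $|\hat x_l|\le L^{-35}/|\beta|$ for $l\in T$.*

*Proof.* Scaling $\Psi$ only rescales $\lambda$ and shifts the costs, so assume that its singular values lie in $[1,m]$. Then $\tilde\phi_i=\Psi\phi_i$ has norm in $[1,m^2]$. The matrix $V$ and the feasible set do not depend on $\Psi$. Below, $g$ and $\mathcal L$ refer to the transformed data.

**The region.** Define
$$h(x)=\sum_{l\in T}\rho_l^2|\beta|\frac{\|\tilde\phi_p\|}{\|\tilde\phi_l\|}|x_l|,\qquad\mathcal T=\Big\{x:\ h(x)\le e^D,\ \ \max_{i\in S}|x_i/x^*_i-1|\le L^{-8}\Big\}.$$
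This is a compact neighborhood of $x^*$. On $\mathcal T$ we have $\sum_l\rho_l^2|\beta||x_l|\le m^2e^D\le L/2$, which gives $|x_l|\le L^{-35}/|\beta|$.

By (10), $V_{il}$ equals $\nu_i\rho_l$ up to relative error $L^{-16}$. By (10) and (11), $|\nu_i|\le L^3|\beta||x_i^*|$. Hence, on $\mathcal T$,
$$\sum_l|V_{il}||x_l|\le2|\nu_i|\sum_l|\rho_l||x_l|\le\frac{L^{-17}|\nu_i|}{|\beta|}\le L^{-14}|x_i^*|.\tag{12}$$
This has two consequences. Since $|V_{il}|\ge1$, the set $S$ leads every point of $\mathcal T$. Since feasible points satisfy $x_S=x_S^*-Vx_T$, the faces $|x_i/x_i^*-1|=L^{-8}$ contain no feasible point.

**The penalty on the region.** For $x\in\mathcal T$, the number $V_{il}V_{il'}/x_i$ equals $\rho_l\rho_{l'}\nu_i^2/x_i^*$ up to relative error $2L^{-8}$. With $B$ computed from $\Phi$ as in (7), condition (11) yields
$$\|\Psi B_{ll'}-\rho_l\rho_{l'}\beta\tilde\phi_p\|\le m(L^{-4}+2mL^{-6})|\rho_l\rho_{l'}\beta|\le2mL^{-4}|\rho_l\rho_{l'}\beta| .\tag{13}$$

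Write $x_l=\sigma_l|x_l|$ with $\sigma_l=\pm1$. In (7) for the transformed design, take $b_l=|x_l|^{1/2}$ and $a_l=\sigma_lb_l$. Multiply column $l$ by $\sigma_l$, and multiply both row $l$ and column $l$ by $\|\tilde\phi_l\|^{-1/2}$. The resulting array $\hat M$ has the form in Lemma B.1, with
$$f_l=\frac{\sigma_l\tilde\phi_l}{\|\tilde\phi_l\|},\qquad f_0=\frac{\mathrm{sgn}(\beta)\,\tilde\phi_p}{\|\tilde\phi_p\|},\qquad z_l=\rho_l\Big(\frac{|\beta|\|\tilde\phi_p\||x_l|}{\|\tilde\phi_l\|}\Big)^{1/2}.$$
Here $\|z\|^2=h(x)$. By (13), $\|E_{ll'}\|\le2mL^{-4}|z_lz_{l'}|$, so $\|E\|_F\le2mL^{-4}e^D\le10^{-4}/\sqrt d$.

Proposition 2.1, (K1) and Lemma B.1 now give
$$g(x)-g(x^*)=\sum_{i\in S}\log(x_i/x_i^*)^2+K(\hat M)\ \ge\ 2\log(1+h(x))-2 .\tag{14}$$
They also show that $g$ is continuous on the intersection of $\mathcal T$ with each closed orthant, and hence on $\mathcal T$. On the face $h=e^D$, the right side of (14) is at least $D+1$.

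**Statement (i).** Minimize $g$ over the feasible part of $\mathcal T$. The minimum is at most $g(x^*)$. Every feasible boundary point has $h=e^D$, and so has cost at least $g(x^*)+D+1$. The minimizer is therefore interior and $D$-trapped at $S$.

**Statement (ii).** Put $\mathcal L^*=g(x^*)+2\alpha\|x^*\|_1$. By Proposition 2.1,
$$\mathcal L\ge\tfrac1\lambda\|\Psi(y-\Phi x)\|^2+g(x)+2\alpha\|x\|_1 .$$
On $\mathcal T$ we have $2\alpha(\|x^*\|_1-\|x\|_1)\le2e^DL^{-6}\le1/2$. Thus $\mathcal L\ge\mathcal L^*+D+1/2$ on the face $h=e^D$. On the other faces, the residual is bounded away from zero by compactness and $g\ge g(x^*)-2$. The same bound therefore holds there for small $\lambda$.

The point (9) for $x^*$ has cost at most $\mathcal L^*+1/4$ for small $\lambda$, uniformly in $\alpha\le e^D$. By Lemma B.2, a minimizer over $\{a\odot b\in\mathcal T\}$ exists. It is interior and $D$-trapped at $S$. ∎

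### B.4. Bases That Satisfy the Barrier Conditions

With probability tending to one, $\Phi$ has full spark and column norms in $[1,m]$.

Let $R$ range over the $(n-1)$-subsets of $\{k+1,\dots,m-1\}$. Let $w=w_R$ be a unit normal to the span of $\Phi_R$, and decompose
$$\phi_l=\Phi_Ru_l+c_lw\quad(l\notin R),\qquad y=\Phi_Ru_y+c_yw .$$
Put $\delta=|x_2^0|$ and $L_0=(me^D)^3$. We distinguish two regimes, with $\epsilon=L^{-20}$ and $S=R\cup\{p\}$ in each.

- **Small $\delta$** ($\delta\le L_0^{-22}$). Take $L=L_0$, $p=1$ and the event $\mathcal E_R=\{\epsilon\le|c_1|\le2\epsilon\}$.
- **Large $\delta$** ($\delta>L_0^{-22}$). Take $L=L_0^{23}$, $p=m$ and the event $\mathcal E_R=\{\epsilon\le|c_m|\le2\epsilon,\ \epsilon^2\le|c_y|\le2\epsilon^2\}$.

Call $R$ *regular* if the following hold:

1. $|c_l|\ge1/L$ and $\|u_l\|_\infty\le L$ for all $l\in T$.
2. All entries of $u_p$ have magnitude in $[1/L,L]$.
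3. For small $\delta$, $\ \delta/L\le|\sum_{l=2}^kx_l^0c_l|\le\delta L$. For large $\delta$, all entries of $u_y$ have magnitude in $[1/L,L]$.

Suppose that $\mathcal E_R$ holds and $R$ is regular. Set $\nu_p=1$, $\nu_R=-u_p$ and $\rho_l=c_l/c_p$. Eliminating $w$ gives $V_{pl}=\rho_l$ and $V_{il}=\nu_i\rho_l+(u_l)_i$ for $i\in R$. Since $|\rho_l|\ge L^{19}/2$, condition (10) holds. We now verify (11) for $x_S^*=\Phi_S^{-1}y$.

**Small $\delta$:** Let $s=\sum_{l=2}^kx_l^0\rho_l$. Then $\delta L^{19}/2\le|s|\le\delta L^{21}\le1/L$. Since $(x_1^0)^2\ge1-k\delta^2$, the entry $x_1^*=x^0_1+s$ has magnitude in $[1/2,2]$. For $i\in R$,
$$|x_i^*-\nu_is|\le k\delta L\le2L^{-16}|\nu_is| .$$
In particular, $x^*_S$ has no zero entry and $\|x^*\|_1\le2+2n$.

Take $\beta=1/x_1^*-1/s$, so that $|\beta|\ge1/(2|s|)$. Then
$$\sum_{i\in S}\nu_i^2/|x_i^*|\le2+2nL/|s|\le L^2|\beta| .$$
Because $\sum_{i\in R}\nu_i\phi_i=c_1w-\phi_1$, we also have
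$$\Big\|\sum_{i\in S}\frac{\nu_i^2}{x_i^*}\phi_i-\beta\phi_1\Big\|\le\frac{2\epsilon+4nmL^{-15}}{|s|}\le L^{-4}|\beta| .$$
Finally, $L^{-35}/|\beta|\le2\delta L^{-14}\le\delta/m$.

**Large $\delta$:** Here $x_p^*=c_y/c_p$ satisfies $0<|x_p^*|\le2\epsilon$. The entries of $x_R^*=u_y-x_p^*u_p$ have magnitude in $[1/(2L),2L]$. Take $\beta=1/x_p^*$, so that $|\beta|\ge L^{20}/2$. The indices in $R$ contribute at most $2nmL^3\le L^4$ to each of the first two expressions in (11), and $\|x^*\|_1\le2nL$. So (11) holds, and again $L^{-35}/|\beta|\le\delta/m$.

In both regimes Lemma B.3 applies, and $\{2,\dots,k\}\subset T$. It remains to count the regular sets $R$ for which $\mathcal E_R$ holds.

### B.5. Counting

Let $N$ be the number of sets $R$ for which $\mathcal E_R$ holds. This event restricts the inner products of $w_R$ with $j\in\{1,2\}$ independent standard Gaussian vectors, namely $\phi_1$, or $\phi_m$ and $y$. These vectors are independent of all the $w_R$.

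Let $A$ be the volume of the window in $\mathbb R^j$. The window shrinks to the origin, so
$$\pi_0\triangleq\Pr[\mathcal E_R]=(1+o(1))(2\pi)^{-j/2}A\ge L^{-61}\ge(me^D)^{-4209}.$$
Since $m-k-1\ge\frac32(n-1)$, the choice $c_0=10^{-5}$ gives $\mathrm EN=\pi_0\binom{m-k-1}{n-1}\ge e^{\Omega(n)}$.

**Second moment:** Suppose that $q=|R\setminus R'|\ge3$. Given the shared columns, $w_R$ and $w_{R'}$ are, up to sign, independent and uniform on the unit sphere of a $(q+1)$-dimensional space. So $r=\langle w_R,w_{R'}\rangle$ has $r^2\sim\mathrm{Beta}(1/2,q/2)$, and
$$\mathrm E\,(1-r^2)^{-1}=\frac{q-1}{q-2}.$$
A standard bivariate normal with correlation $r$ has density at most $(2\pi)^{-1}(1-r^2)^{-1/2}$. Therefore
$$\Pr[\mathcal E_R\cap\mathcal E_{R'}]\le(1+o(1))\,\pi_0^2\,\frac{q-1}{q-2}.$$

For fixed $q_0\ge2$, each $R$ has at most $(q_0+1)(nm)^{q_0}=e^{o(n)}$ partners with $q\le q_0$. Hence
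$$\frac{\mathrm EN^2}{(\mathrm EN)^2}\le(1+o(1))\frac{q_0}{q_0-1}+\frac{e^{o(n)}}{\mathrm EN}.$$
Letting $n\to\infty$ and then $q_0\to\infty$ shows that $N/\mathrm EN\to1$ in probability.

**Regularity:** The normal components $(c_l)_{l\notin R}$ are iid standard normal and independent of $\Phi_R$ and the $u_l$. Conditioning on $\mathcal E_R$ thus leaves the laws of $u_l$ and $u_y$ unchanged.

Each entry of these vectors is a standard normal divided by an independent $\chi_2$ variable, the distance from one column of $\Phi_R$ to the span of the other $n-2$. Its magnitude exceeds $L$ with probability at most $1/L$, and is below $1/L$ with probability at most $1/L$.

For small $\delta$, the $c_l$ with $l\in T$ are independent of $\mathcal E_R$, and the sum in condition 3 is centered normal with standard deviation in $[\delta,\sqrt k\,\delta]$. For large $\delta$, each $c_l$ with $l\in T$ is normal given $(c_m,c_y)$, with variance $1-(x_l^0)^2\ge\delta^2$. It therefore has magnitude below $1/L$ with probability at most $1/(\delta L)\le1/L_0$.

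In both regimes, each of the $O(m^2)$ regularity inequalities fails with conditional probability at most $1/L_0\le m^{-3}$. The expected number of irregular $R$ satisfying $\mathcal E_R$ is thus $O(\mathrm EN/m)$. By Markov's inequality, with probability tending to one, at least $\mathrm EN/2$ sets $R$ are regular and satisfy $\mathcal E_R$. Distinct $R$ give distinct $S$, which proves (8) with $C_0=4210$. ∎
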